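# Bound-based approximations for multistage stochastic programs with random recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn, Parpas and Rustem bracket the value of a convex multistage stochastic program between two scenario tree problems and recover a feasible policy from the upper one. Their theorem needs fixed recourse and gives no rate. We remove the restriction on the recourse, keeping their assumption of bounded, serially independent data. For fixed recourse our bounds are at least as tight as theirs. For strictly feasible problems with Lipschitz cost, the gap is $O(\delta)$ in the mesh size $\delta$. Under strict complete recourse, with densities bounded above and below and path-independent partitions, we prove two faster rates. The gap is $O(\delta^2)$ if the cost is strongly convex in the decisions that have random recourse coefficients. Without strong convexity it is $O(\delta^{1+1/(6r+6)})$, provided that no random parameter in the constraints multiplies a later decision and each enters the recourse with rank at most $r$. In this last class the worst-case exponent is below two for $r\ge2$ and tends to one as $r$ grows.

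**Key words.** stochastic programming, random recourse, bounds, barycentric scenario trees, convergence rates

## 1 Introduction

Multistage stochastic programs with continuous distributions must usually be discretized before they can be solved. A discretization is most useful if it certifies its own error and produces decisions that are feasible in the original model. Barycentric scenario trees do both, provided that the optimal cost is convex in the constraint data. This convexity is lost under *random recourse*, that is, when a decision is multiplied by a random coefficient that has already been observed. Such products arise when a quantity is bought at a current price. They also arise when autoregressive technology coefficients are expressed through independent innovations.

Our starting point is Theorem 5.5 of Kuhn, Parpas and Rustem [10]. It excludes these products, and both of its bounds can fail in their presence. We draw two conditionally independent paths through a barycentric tree and multiply the decisions on one path with the data on the other. This gives a lower bound, an upper bound and a feasible policy for arbitrary random recourse, and it implies the theorem of [10] when the recourse is fixed (Theorem 3.2). Most of the work goes into the rates. Under the conditions listed in the abstract, the gap closes faster than the mesh size, although neither the cost nor the constraints need be differentiable (Theorem 4.4). We also construct problems on which neither of our bounds converges quadratically, however the partition is optimized (Theorem 5.2).

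Bounds for saddle functions and barycentric trees are due to Edirisinghe and Ziemba [6] and Frauendorfer [7]. Kuhn [8, 9] coupled the trees with the original process, a viewpoint that we adopt, and proved convergence. Maggioni and Pflug [13] obtain bounds from stochastic orders, which requires monotonicity or convexity in the data. Pagès and Wilbertz [18] show that splitting mass among the vertices of simplices is second-order accurate for smooth integrands. A recent survey is [14].

Valid bounds under random recourse have been obtained by other means. Morton and Wood [16] restrict the primal and dual recourse of linear programs. Primal and dual decision rules yield conic approximations of linear and quadratic programs [5, 11, 19], and our two problems can be read as piecewise polynomial rules of this kind. The symmetrized products in our upper problem are familiar from fuzzy control [22], while the lower problem is related to reformulation-linearization [21]. Oishi [17] gives a priori error bounds for subdivision methods in robust semidefinite programming. Our first-order estimate is elementary. We know of no earlier superlinear rate for guaranteed bounds on nonsmooth convex multistage programs with random recourse, nor of a result showing that the exponent deteriorates with the rank.

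Section 2 describes the problem class. Section 3 constructs the bounds, and Section 4 estimates their gap. Section 5 studies examples that limit the attainable rates.

## 2 Multistage stochastic programs

Decisions $x_h\in X_h$ are taken at stages $h=1,\dots,H$ after observing $\zeta_h=(\eta_h,\xi_h)\in Z_h=\Theta_h\times\Xi_h$. Either component of $\zeta_h$ may be absent. Stage superscripts denote histories, and $X,\Theta,\Xi$ are the products of the stagewise sets. For a filtration $\mathbb H=\{\mathcal H^h\}$ we put $\mathcal H:=\mathcal H^H$ and let $X(\mathbb H)$ be the set of adapted $X$-valued processes. Inequalities between random vectors hold componentwise and almost surely. With $\mathcal F^h:=\sigma(\zeta^h)$, the problem is

$$
\underset{x\in X(\mathbb F)}{\text{minimize}}\ \ \mathrm E\,c(x,\eta)\qquad\text{s.t.}\quad \mathrm E(f_h(x,\xi)\mid\mathcal F^h)\le0,\quad h=1,\dots,H. \tag{$\mathcal P$}
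$$

Write $[x,\xi]:=(1,x)\otimes(1,\xi)$ for the dyadic product. We assume throughout:

(C1) $c$ is continuous, convex in $x$ and concave in $\eta$;

(C2) $f_h(x,\xi)=\tilde f_h([x,\xi])$, where the finitely many components $\tilde f_{h,l}$ of $\tilde f_h$ are finite convex functions on the space of matrices;

(C3) each $X_h$ is a compact convex subset of a Euclidean space;

(C4) the $\zeta_h$ are independent, and $\Theta_h,\Xi_h$ are full-dimensional polytopes.

The simplicial partitions of [10] also require polytopes. The entries of the blocks $x_i\otimes\xi_j$ with $j\le i$ are called *recourse entries*. Let $R$ be the set of recourse entries on which some $\tilde f_h$ depends, and let $x_R$ collect the components of $x$ that occur in them. The fixed recourse assumption of [10] is $R=\emptyset$. We do not make it.

The problem is *lag-free* if $R$ meets only blocks with $i=j$. Its *recourse rank* is then the least $r$ with the following property: for each scalar parameter $\xi_{j,m}$, the functions $\tilde f_h$ depend on the column $\xi_{j,m}x_j$ only through its projection onto a subspace $S_{j,m}$ of dimension at most $r$. For linear constraints with recourse matrices $W_{j,0}+\sum_m\xi_{j,m}W_{j,m}$, this is the largest rank of the coefficient matrices $W_{j,m}$, $m\ge1$.

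## 3 Space discretization

We define a process of *nodes* $\nu_h$ recursively. Given $\nu^{h-1}$, choose a finite Borel partition of $Z_h$ into *cells*. Each cell is a product of a nondegenerate simplex in $\Theta_h$ and one in $\Xi_h$, possibly with part of its boundary removed. Let $W$ be the cell that contains $\zeta_h$. For a vertex $e$ of its closure, let $p_e(\zeta_h)$ be the product of the two barycentric coordinates, so that $\sum_ep_e(\zeta_h)=1$ and $\sum_ep_e(\zeta_h)e=\zeta_h$. Using an independent auxiliary random variable, draw $e$ with probability $p_e(\zeta_h)$. Set $\nu_h:=(W,e)$ and $\bar\zeta_h=(\bar\eta_h,\bar\xi_h):=e$.

A second process $\nu'$ is generated from the same $\zeta$ by the same rules, with fresh auxiliary variables. Thus $\nu$ and $\nu'$ are independent and identically distributed given $\mathcal F$. Put

$$
\mathcal G^h:=\sigma(\nu^h),\qquad \mathcal D^h:=\sigma(\nu^h,\nu'^h),\qquad\mathcal A^h:=\mathcal F^h\vee\mathcal D^h .
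$$

If $\phi$ is a function of $\nu$, then $\phi'$ denotes the same function of $\nu'$. For any integrable $\phi$ we write $\phi^\circ:=\mathrm E(\phi\mid\mathcal G)$. By construction,

$$
\mathrm E(\bar\zeta\mid\mathcal F)=\zeta=\mathrm E(\bar\zeta'\mid\mathcal F\vee\mathcal G). \tag{3.1}
$$

For $x\in X(\mathbb G)$ define a random matrix by

$$
A(x):=\begin{cases}\frac12\big([x,\bar\xi']+[x',\bar\xi]\big)&\text{in the entries of }R,\\[2pt] \frac12\big([x,\bar\xi]+[x',\bar\xi']\big)&\text{in all other entries.}\end{cases}
$$

The upper problem is

$$
\underset{x\in X(\mathbb G)}{\text{minimize}}\ \ \mathrm E\,c(x,\eta^\circ)\qquad\text{s.t.}\quad F_h(x):=\mathrm E\big(\tilde f_h(A(x))\mid\mathcal D^h\big)\le0\quad\forall h. \tag{$\mathcal U$}
$$

Call $z\in X(\mathbb D)$ *symmetric* if $z(\nu,\nu')=z(\nu',\nu)$, and put $B(z):=[z,\bar\xi']^\circ$. The lower problem is

$$
\underset{z\in X(\mathbb D)\text{ symmetric}}{\text{minimize}}\ \ \mathrm E\,c(z,\bar\eta)\qquad\text{s.t.}\quad \mathrm E\big(\tilde f_h(B(z))\mid\mathcal G^h\big)\le0\quad\forall h. \tag{$\mathcal L$}
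$$

Both are finite convex programs over compact sets, so they are solvable whenever they are feasible. If the partitions do not depend on the history, then $\nu$ and $\nu'$ visit the same cells. The second path then enlarges the tree by a factor that depends only on $H$ and the dimensions of the data.

Let $\mathcal I^h$ be generated by the data and the auxiliary variables of the stages after $h$. It is independent of $\mathcal A^h$. We call a filtration $\mathbb H$ *autonomous* if $\mathcal H^h\subset\mathcal A^h$ and $\mathcal H\subset\mathcal H^h\vee\mathcal I^h$ for all $h$. The filtrations $\mathbb F$, $\mathbb G$ and $\mathbb D$ are autonomous. The following lemma adapts [10, Lemmas 5.1 and 5.3].

**Lemma 3.1.** *Let $\mathbb H$ and $\mathbb K$ be autonomous, and let $\phi$ be bounded.*

*(i) If $x\in X(\mathbb K)$, then $\mathrm E(x\mid\mathcal H)\in X(\mathbb H)$.*

*(ii) If $\phi$ is $\mathcal K$-measurable, then $\mathrm E(\phi\mid\mathcal H^h)=\mathrm E(\mathrm E(\phi\mid\mathcal K^h)\mid\mathcal H^h)$.*

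*(iii) If $\phi$ is $\mathcal A^{j-1}$-measurable, then $\mathrm E(\phi\otimes\bar\xi_j\mid\mathcal F)=\mathrm E(\phi\mid\mathcal F)\otimes\xi_j$. If moreover $\mathcal H\subset\mathcal G$, then $\mathrm E(\phi\otimes\bar\xi_j'\mid\mathcal H)=\mathrm E(\phi\mid\mathcal H)\otimes\mathrm E(\xi_j\mid\mathcal H)$.*

*Proof.* For $\mathcal A^h$-measurable $\phi$, independence gives

$$
\mathrm E(\phi\mid\mathcal H^h\vee\mathcal I^h)=\mathrm E(\phi\mid\mathcal H^h)=\mathrm E(\phi\mid\mathcal H). \tag{3.2}
$$

This proves (i). Applied to $\mathbb K$, it shows that $\mathcal K$ and $\mathcal A^h$ are conditionally independent given $\mathcal K^h$, which proves (ii). The first identity in (iii) follows from $\mathrm E(\bar\xi_j\mid\mathcal F\vee\mathcal A^{j-1})=\xi_j$. For the second, conditioning on $\mathcal F\vee\mathcal G\vee\mathcal A^{j-1}$ replaces $\bar\xi'_j$ by $\xi_j$. We then condition on $\mathcal H^{j-1}\vee\mathcal I^{j-1}$ and use (3.2). □

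The problems $\mathcal P^u$ and $\mathcal P^l$ of [10] arise from $\mathcal P$ by substituting tree processes $\zeta^u$ and $\zeta^l$, with their filtrations, for $\zeta$. At each stage, $\zeta^u$ is determined by the cell and the vertex $\bar\xi_h$, and $\zeta^l$ by the cell and the vertex $\bar\eta_h$. If $\nu$ is built on the partitions of the respective tree, then $\mathbb F^u$, respectively $\mathbb F^l$, is an autonomous subfiltration of $\mathbb G$. By [10, Lemma 5.1 and Corollary 5.2],

$$
\zeta^u=\big(\mathrm E(\eta\mid\mathcal F^u),\bar\xi\big),\qquad \zeta^l=\big(\bar\eta,\mathrm E(\xi\mid\mathcal F^l)\big). \tag{3.3}
$$

**Theorem 3.2.** *Under (C1)–(C4) we have $\inf\mathcal L\le\inf\mathcal P$. If $x$ solves $\mathcal U$, then $\hat x:=\mathrm E(x\mid\mathcal F)$ is feasible in $\mathcal P$ and*

$$
\inf\mathcal L\le\inf\mathcal P\le\mathrm E\,c(\hat x,\eta)\le\inf\mathcal U .
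$$

*If $R=\emptyset$, then $\inf\mathcal P^l\le\inf\mathcal L$ and $\inf\mathcal U\le\inf\mathcal P^u$, where the two problems in each inequality are built on the same partitions.*

*Proof.* Let $x^*$ be feasible in $\mathcal P$ and put $z:=\mathrm E(x^*\mid\mathcal D)\in X(\mathbb D)$. This process is symmetric, since exchanging $\nu$ and $\nu'$ preserves their joint law with $\zeta$. By (3.1),

$$
B(z)=[x^*,\bar\xi']^\circ=[x^*,\xi]^\circ .
$$

Jensen's inequality gives $\tilde f_h(B(z))\le f_h(x^*,\xi)^\circ$, so $z$ is feasible in $\mathcal L$ by Lemma 3.1(ii). Convexity in $x$, followed by concavity in $\eta$ and (3.1), yields $\mathrm Ec(z,\bar\eta)\le\mathrm Ec(x^*,\bar\eta)\le\mathrm Ec(x^*,\eta)$.

Next, let $x$ be feasible in $\mathcal U$. Then $\hat x\in X(\mathbb F)$. The matrices $\mathrm E(A(x)\mid\mathcal F)$ and $[\hat x,\xi]$ agree in the first row and column by (3.1). They agree in the blocks with $i<j$ by Lemma 3.1(iii), and in $R$ by the conditional independence of $\nu$ and $\nu'$. No other entry affects $\tilde f_h$. Hence $f_h(\hat x,\xi)\le\mathrm E(\tilde f_h(A(x))\mid\mathcal F)$, and $\hat x$ is feasible by Lemma 3.1(ii). Moreover, $\mathrm Ec(\hat x,\eta)\le\mathrm Ec(x,\eta)\le\mathrm Ec(x,\eta^\circ)$.

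Finally, let $R=\emptyset$. If $x$ is feasible in $\mathcal P^u$, then $\tilde f_h(A(x))\le\frac12(f_h(x,\bar\xi)+f_h(x',\bar\xi'))$, so $x$ is feasible in $\mathcal U$ by Lemma 3.1(ii). Concavity and (3.3) give $\mathrm Ec(x,\eta^\circ)\le\mathrm Ec(x,\eta^u)$. If $z$ is feasible in $\mathcal L$, put $x^l:=\mathrm E(z\mid\mathcal F^l)$. By Lemma 3.1(iii) and (3.3), $\mathrm E(B(z)\mid\mathcal F^l)$ agrees with $[x^l,\xi^l]$ outside the recourse entries. Jensen's inequality shows that $x^l$ is feasible in $\mathcal P^l$ and costs no more than $z$. □

As in [10], evaluating $\hat x$ in a given scenario requires only a finite sum.

## 4 Convergence of the bounds

Let $\delta\le1$ be the largest diameter of a cell. The letter $C$ denotes constants that may change from line to line and may depend on the problem, but not on the partitions. We use the following further conditions.

(C5) $c$ is Lipschitz, and there are $\sigma>0$ and $s\in X(\mathbb F)$ such that, for all $k$,

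$$
\mathrm E(f_k(s,\xi)\mid\mathcal F^k)\le-\sigma. \tag{4.1}
$$

(C6) *Strict complete recourse.* There is $\sigma>0$ such that, for every $h$ and every $a\in X_1\times\dots\times X_{h-1}$, some $s\in X(\mathbb F)$ with $s^{h-1}=a$ satisfies (4.1) for all $k\ge h$.

(C7) Each $\zeta_h$ has a density that is bounded above and away from zero on $Z_h$, and the partitions do not depend on the history.

No shape regularity of the cells is needed.

For $x\in X(\mathbb G)$ put $\varphi_h(x):=\mathrm E(f_h(x,\bar\xi)\mid\mathcal G^h)$. The matrix $A(x)$ differs from $\frac12([x,\bar\xi]+[x',\bar\xi'])$ only in $R$, and there by the entries of $-\frac12(x-x')\otimes(\bar\xi-\bar\xi')$. Since $\tilde f_h$ is convex, and hence Lipschitz on bounded sets, Lemma 3.1(ii) gives

$$
F_h(x)\le\tfrac12\big(\varphi_h(x)+\varphi_h(x)'\big)+C\delta\,\mathrm E\big(|x_R-x_R'|\,\big|\,\mathcal D^h\big). \tag{4.2}
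$$

If $s$ satisfies (4.1) for some $k$, then Jensen's inequality and the same lemma give

$$
\varphi_k(s^\circ)\le\mathrm E(f_k(s,\bar\xi)\mid\mathcal G^k)\le-\sigma+C\delta. \tag{4.3}
$$

Under (C7) the triples $(\zeta_h,\nu_h,\nu_h')$ are independent across stages. A *placement* is a process $\omega=(\omega^\eta,\omega^\xi)$ such that each $\omega_h$ is a function of $\nu_h$ and lies in the closure of the cell of $\nu_h$. Examples are $\bar\zeta$, $\omega^0:=(\bar\eta,\xi^\circ)$ and $\omega^1:=(\eta^\circ,\bar\xi)$. For a penalty parameter $\kappa>0$ define

$$
J(x,\omega):=\mathrm E\,c(x,\omega^\eta)+\kappa\sum_h\mathrm E\big\|\mathrm E(f_h(x,\omega^\xi)\mid\mathcal G^h)^+\big\|_1,\qquad v(\omega):=\min_{x\in X(\mathbb G)}J(x,\omega).
$$

**Lemma 4.1.** *Under (C1)–(C7) there is a $\kappa$, independent of the partitions, such that for all small $\delta$ and all $x\in X(\mathbb G)$,*

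$$
\inf\mathcal U\le J(x,\omega^1)+C\delta\,\mathrm E|x_R-x_R'| .
$$

*Proof.* On a $d$-simplex, the average of a product of two barycentric coordinates is at least $1/((d+1)(d+2))$. By (C7), every pair of vertex histories therefore has probability at least $1/C$, given the cells visited. Let $V_h$ be the maximum of $\|F_h(x)^+\|_1$ over all pairs of vertex histories in the cells visited up to stage $h$. It follows that

$$
\mathrm EV_h\le C\,\mathcal N(x),\qquad\text{where}\quad \mathcal N(x):=\sum_k\mathrm E\|F_k(x)^+\|_1 .
$$

We repair the constraints in the order $h=H,\dots,1$. Suppose that $F_k(x)\le0$ for $k>h$. For each of the finitely many values $a$ of $x^{h-1}$, take $s_a$ from (C6), and let $s:=s_a^\circ$ on the event $\{x^{h-1}=a\}$. Then $s\in X(\mathbb G)$ and $s^{h-1}=x^{h-1}$. For small $\delta$, (4.2) and (4.3) give $F_k(s)\le-\sigma/2$ for $k\ge h$.

Put $t:=\min\{1,2V_h/\sigma\}$ and $\tilde x:=(1-t)x+ts$. This process is adapted, because its first $h-1$ components are those of $x$. The weight $t$ depends only on the cells, so $t'=t$ and $A(\tilde x)=(1-t)A(x)+tA(s)$. Consequently

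$$
F_k(\tilde x)\le(1-t)F_k(x)-t\sigma/2\le0\qquad\text{for }k\ge h.
$$

By Lipschitz continuity, this step raises both the cost and $\mathcal N$ by at most $C\,\mathrm Et\le C\mathcal N(x)$. After $H$ steps we obtain $\inf\mathcal U\le\mathrm Ec(x,\eta^\circ)+\kappa\mathcal N(x)$ for the original $x$ and a constant $\kappa$. Now apply (4.2). □

We fix this $\kappa$ and express $v(\omega)$ as the value of a game whose payoff is affine in $\omega$. Let $L$ be a Lipschitz constant of $c$. Then

$$
c(x,\eta)=\min_{|q|\le L}\{c^*(x,q)+q\cdot\eta\},\qquad c^*(x,q):=\max_{\theta\in\Theta}\{c(x,\theta)-q\cdot\theta\}.
$$

If $\mu\ge0$ is such that $c-\frac\mu2|x_R|^2$ is convex in $x$, then $c^*-\frac\mu2|x_R|^2$ is convex in $(x,q)$.

On matrices with corner entry $1$, every affine function has the form $\langle Q,\cdot\rangle$. Let $\mathcal S_{h,l}$ be the closed convex hull of the matrices $Q$ that represent the supporting affine functions of $\tilde f_{h,l}$ at the points $[x,\xi]$, $x\in X$, $\xi\in\Xi$. This set is compact, and its elements vanish at the recourse entries outside $R$. In a lag-free problem, the part of $Q$ that multiplies $\xi_{j,m}x_j$ lies in $S_{j,m}$.

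The minimizing player chooses $u=(x,q)$, where $x\in X(\mathbb G)$ and $q$ is $\mathcal G$-measurable with $|q|\le L$. The maximizing player chooses $\mathcal G^h$-measurable multipliers $y_{h,l}\in[0,\kappa]$ and a $\mathcal G$-measurable matrix $Q\in\sum_{h,l}y_{h,l}\mathcal S_{h,l}$. For $\lambda\ge0$ the payoff is the expectation of

$$
\ell(u,Q,\omega):=c^*(x,q)+q\cdot\omega^\eta+\langle Q,[x,\omega^\xi]\rangle+\tfrac\lambda2\big(|u|^2-|Q|^2\big).
$$

The strategy sets are finite-dimensional, compact and convex, and the payoff is continuous and convex-concave. Hence a saddle point exists. For $\lambda=0$ the value is $v(\omega)$, and the $x$ of any saddle point minimizes $J(\cdot,\omega)$.

Fix a saddle point, a stage $j$ and a history $\nu^{j-1}$. For a node $a$ of stage $j$, put $e_a:=\omega_j(a)$. Let $u^a$ and $Q^a$ be the strategies on the subtree of $a$, viewed as functions of $(\nu_{j+1},\dots,\nu_H)$. Let $Q_j$ consist of the columns of $Q$ that belong to $\xi_j$, and define

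$$
M(a,b):=\mathrm E\Big(q_j^a-q_j^b,\ \ (Q_j^b)^\top(1,x^a)-(Q_j^a)^\top(1,x^b)\Big).
$$

This vector is bounded independently of $\lambda$ and of the partitions.

**Lemma 4.2.** *For any two nodes $a,b$ of stage $j$,*

$$
\mathrm E\big(\lambda|u^a-u^b|^2+\lambda|Q^a-Q^b|^2+\mu|x_R^a-x_R^b|^2\big)\le(e_b-e_a)\cdot M(a,b).
$$

*Proof.* Denote the left side by $S$. The subtrees of $a$ and $b$ have the same past and the same law. Each player may therefore use on one of them the strategy chosen for the other. Let $\ell_a(b,\tilde b)$ be the conditional payoff on the subtree of $a$ when $u^b$ is played against $Q^{\tilde b}$. Optimality, together with strong convexity and concavity, gives

$$
\ell_a(b,a)-\ell_a(a,b)\ge S/2,\qquad \ell_b(a,b)-\ell_b(b,a)\ge S/2 .
$$

Since $\ell$ is affine in $\omega_j$, the left sides add up to $(e_b-e_a)\cdot M(a,b)$. □

This inequality holds for all pairs of nodes, whether near or distant. The next lemma shows that it forces $M$ to be small for most nearby pairs. Part (i) is a variant of the bounded variation estimate for monotone maps of Alberti and Ambrosio [1].

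**Lemma 4.3.** *Let finitely many points $e_a$, not necessarily distinct, lie in a bounded Borel set $Z\subset\mathbb R^d$. Let $M(a,b)=-M(b,a)\in\mathbb R^d$ satisfy $|M(a,b)|\le K$ and $(e_b-e_a)\cdot M(a,b)\ge0$. For $0<\delta\le1$ put*

$$
o(\zeta):=\max\{|M(a,b)|:\ |e_a-\zeta|\le\delta,\ |e_b-\zeta|\le\delta\},
$$

*with $\max\emptyset:=0$.*

*(i) If $M(a,b)=g_b-g_a$ with $|g_a|\le K$, then $\int_Zo\le C\delta$.*

*(ii) Suppose that for each coordinate $m$ there are labels $z_m(a)\in\mathbb R^k$, $k\ge1$, with $|z_m(a)|\le K$ and $|M_m(a,b)-M_m(\tilde a,b)|\le K|z_m(a)-z_m(\tilde a)|$. Then $\int_Zo\le C\delta^{1/(k+1)}$.*

*The constants depend only on $Z$, $K$ and $k$.*

*Proof.* (i) We use standard facts on monotone operators [20, Chapter 12]. Extend the pairs $(g_a,e_a)$ to a maximal monotone operator, add the normal cone of the ball of radius $K+1$, and invert. By the sum rule, this gives a maximal monotone $T$ with range in that ball and $g_a\in T(e_a)$. Having bounded range, $T$ is everywhere defined and upper semicontinuous, with compact convex values. By Minty's theorem, $G:=(I+T)^{-1}$ is everywhere defined and $1$-Lipschitz.

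The image under $I+T$ of the closed $\delta$-ball about $\zeta$ is connected. It contains the points $e_a+g_a$ and $e_b+g_b$ of a pair that attains $o(\zeta)$. By monotonicity their distance is at least $o(\zeta)$. Slicing orthogonally to the segment between them shows that the $\delta$-neighborhood of the image has volume at least $o(\zeta)\delta^{d-1}/C$. This neighborhood lies in $\{p:|G(p)-\zeta|\le2\delta\}$. As $|p-G(p)|\le K+1$, these sets lie in a fixed bounded set for $\zeta\in Z$. Fubini's theorem gives $\delta^{d-1}\int_Zo\le C\delta^d$.

(ii) Fix $m$ and $\epsilon\in(0,K]$. Covering the labels by small balls, color the indices with at most $C\epsilon^{-k}$ colors so that $|M_m(a,b)-M_m(\tilde a,b)|\le\epsilon/2$ whenever $a$ and $\tilde a$ have the same color. Fix a color. Let $Y$ be the set of $\zeta\in Z$ that admit a pair $(a,b)$ with $a$ of this color, $e_a$ and $e_b$ within $\delta$ of $\zeta$, and $M_m(a,b)>\epsilon$.

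Suppose that $\zeta,\tilde\zeta\in Y$ differ only in coordinate $m$, with $t:=\tilde\zeta_m-\zeta_m>0$. Let $(a,b)$ and $(\tilde a,\tilde b)$ be their pairs. Then $M_m(\tilde a,b)>\epsilon/2$, and so

$$
0\le(e_b-e_{\tilde a})\cdot M(\tilde a,b)\le-t\epsilon/2+2K\delta .
$$

Thus each line in direction $m$ meets $Y$ in a set of diameter at most $4K\delta/\epsilon$, and $Y$ has volume at most $C\delta/\epsilon$. We sum over colors and coordinates and use the antisymmetry of $M$. The set $\{\zeta\in Z:o(\zeta)>\sqrt d\,\epsilon\}$ then has volume at most $C\min\{1,\delta\epsilon^{-k-1}\}$. Integration over $\epsilon$ proves the claim. □

We can now estimate the gap. By Theorem 3.2, it also bounds the suboptimality of $\hat x$.

**Theorem 4.4.** *Assume (C1)–(C5), and build $\mathcal L$ and $\mathcal U$ on the same partitions. For all sufficiently small $\delta$, both problems are solvable, and the gap $\mathcal E:=\inf\mathcal U-\inf\mathcal L$ obeys the following estimates.*

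*(a) $\mathcal E\le C\delta$.*

*(b) If (C6) and (C7) hold and $c-\frac\mu2|x_R|^2$ is convex in $x$ for some $\mu>0$, then $\mathcal E\le C\delta^2$. The convexity condition is automatic for fixed recourse.*

*(c) If (C6) and (C7) hold and the problem is lag-free with recourse rank $r$, then $\mathcal E\le C\delta^{1+1/(6r+6)}$.*

*Proof.* (a) Since $\mathcal P$ is feasible, $\mathcal L$ has a solution $z$. We have $|B(z)-[z^\circ,\bar\xi]|\le C\delta$, so $\varphi_h(z^\circ)\le C\delta$ and, by (4.2), $F_h(z^\circ)\le C\delta$. For $s$ from (C5) and small $\delta$, (4.2) and (4.3) give $F_h(s^\circ)\le-\sigma/2$. A convex combination of $z^\circ$ and $s^\circ$, with weight $O(\delta)$ on $s^\circ$, is therefore feasible in $\mathcal U$. Its cost is at most $\mathrm Ec(z,\bar\eta)+C\delta$, by Jensen's inequality and $|\eta^\circ-\bar\eta|\le C\delta$.

For the other two parts, note that changing $\nu$ into $\nu'$ one stage at a time gives

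$$
\mathrm E|\phi-\phi'|\le\sum_j\mathrm E\big|\phi(\nu)-\phi(\nu_1,\dots,\nu_j',\dots,\nu_H)\big| \tag{4.4}
$$

for every $\mathcal G$-measurable $\phi$. Moreover, $e_{\nu_j}$ and $e_{\nu_j'}$ lie within $\delta$ of $\zeta_j$, which has a bounded density. Lemma 4.3 thus bounds expectations over the pair $(\nu_j,\nu_j')$, uniformly in the fixed history $\nu^{j-1}$.

(b) Take $\lambda=0$, any placement and any saddle point. For a fixed stage and history put

$$
g_a:=\mathrm E\big(-q_j^a,\ (Q_j^a)^\top(1,x^a)\big),\qquad \rho(a,b)^2:=\mathrm E|x_R^a-x_R^b|^2 .
$$

Then

$$
M(a,b)-(g_b-g_a)=\mathrm E\big(0,\ (Q_j^a+Q_j^b)^\top(0,x^a-x^b)\big).
$$

The decisions $x^a$ and $x^b$ agree before stage $j$, and the rows of $Q_j$ that belong to stages $i\ge j$ vanish outside $R$. The norm of this vector is therefore at most $C\rho(a,b)$. Lemma 4.2 and Young's inequality give a constant $C_1$ with

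$$
\tfrac\mu2\rho(a,b)^2\le(e_b-e_a)\cdot\big((g_b+C_1e_b)-(g_a+C_1e_a)\big).
$$

We apply Lemma 4.3(i) to the vectors $g_a+C_1e_a$, and then use (4.4). This yields

$$
\mathrm E|g_{\nu_j}-g_{\nu_j'}|\le C\delta,\qquad\mathrm E\rho(\nu_j,\nu_j')^2\le C\delta^2,\qquad \mathrm E|x_R-x_R'|\le C\delta. \tag{4.5}
$$

For the placement $\omega^1$, Lemma 4.1 now gives $\inf\mathcal U\le v(\omega^1)+C\delta^2$.

Next, let $z$ solve $\mathcal L$. The first row and column of $B(z)-[z^\circ,\xi^\circ]$ vanish, and its other entries are those of $\big((z-z^\circ)\otimes(\bar\xi'-\xi^\circ)\big)^\circ$. By Lemma 3.1(iii) the blocks with $i<j$ vanish too. Hence the penalty in $J(z^\circ,\omega^0)$ is at most $C\delta\,\mathrm E|z_R-z_R^\circ|$. Strong convexity gives

$$
v(\omega^0)\le\mathrm Ec(z,\bar\eta)-\tfrac\mu2\mathrm E|z_R-z_R^\circ|^2+C\delta\,\mathrm E|z_R-z_R^\circ|\le\inf\mathcal L+C\delta^2 .
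$$

It remains to compare $v(\omega^1)$ with $v(\omega^0)$. We use an envelope argument for saddle points, as in [15]. Let $\omega^t:=(1-t)\omega^0+t\omega^1$, and let $(u^t,Q^t)$ belong to a saddle point for this placement. The function $t\mapsto v(\omega^t)$ is Lipschitz, and

$$
v(\omega^{t+\epsilon})-v(\omega^t)\le\mathrm E\ell(u^t,Q^{t+\epsilon},\omega^{t+\epsilon})-\mathrm E\ell(u^t,Q^{t+\epsilon},\omega^t).
$$

As $\epsilon\downarrow0$, any cluster point of the maximizer's strategies is optimal for $\omega^t$, and so forms a saddle point with $u^t$. Define $g$ from that saddle point. Wherever the derivative exists, we obtain

$$
\frac{d}{dt}v(\omega^t)\le\sum_j\mathrm E\big(g_{\nu_j}\cdot(\bar\zeta_j-\zeta_j^\circ)\big)=\frac12\sum_j\mathrm E\big((g_{\nu_j}-g_{\nu_j'})\cdot(\bar\zeta_j-\bar\zeta_j')\big)\le C\delta^2 .
$$

Here both values of $g$ refer to the history $\nu^{j-1}$. The equality uses $(\bar\zeta_j')^\circ=\zeta_j^\circ$ and the exchangeability of $\nu_j$ and $\nu_j'$, and the last step is (4.5). Integration over $t$ proves (b).

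(c) Take $\omega=\bar\zeta$, $\mu=0$ and $\lambda>0$. Fix a saddle point, and let $v_\lambda$ be its payoff. We verify the hypothesis of Lemma 4.3(ii) with $k=2r+1$. For a coordinate of $\eta_j$, the corresponding component of $\mathrm Eq_j^a$ serves as a label. For the coordinate $\xi_{j,m}$, the absence of lags implies

$$
M_m(a,b)=\tau(b)-\tau(a)+\chi(a)\cdot w(b)-\chi(b)\cdot w(a).
$$

Here $\chi(a)$ is the projection of $x_j^a$ onto $S_{j,m}$, which does not depend on later nodes. The vector $w(a)\in S_{j,m}$ is the expectation of the part of $Q^a$ that multiplies $\xi_{j,m}x_j$. The scalar $\tau(a)$ collects the expected contributions of the first row and of the earlier decisions, which are common to all $a$. Thus $(\tau(a),\chi(a),w(a))$ is a label of dimension at most $2r+1$.

With $\beta:=1/(2r+2)$ we conclude that $\mathrm E|M(\nu_j,\nu_j')|\le C\delta^\beta$. Lemma 4.2, the Cauchy–Schwarz inequality and (4.4) give

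$$
\mathrm E|u-u'|+\mathrm E|Q-Q'|\le C(\delta^{1+\beta}/\lambda)^{1/2}. \tag{4.6}
$$

Since $c(x,\eta^\circ)\le c^*(x,q)+q\cdot\eta^\circ$ and $Q$ is optimal against $u$,

$$
J(x,\omega^1)\le v_\lambda+C\lambda+\mathrm E\big(q\cdot(\eta^\circ-\bar\eta)\big).
$$

The last term equals $\frac12\mathrm E((q-q')\cdot(\bar\eta'-\bar\eta))$. By Lemma 4.1,

$$
\inf\mathcal U\le v_\lambda+C\lambda+C\delta\,\mathrm E|u-u'| .
$$

If $z$ solves $\mathcal L$, then $\mathrm E\langle Q,B(z)\rangle\le\sum_h\mathrm E\big(y_h\cdot\tilde f_h(B(z))\big)\le0$. Therefore

$$
\inf\mathcal L\ge\mathrm Ec(z^\circ,\bar\eta)+\mathrm E\langle Q,[z^\circ,\bar\xi]\rangle+\mathrm E\langle Q,(1,z)\otimes(0,\bar\xi'-\bar\xi)\rangle .
$$

The first two terms add up to at least $v_\lambda-C\lambda$, because $u$ is optimal against $Q$. As $z$ is symmetric, the third term equals $\frac12\mathrm E\langle Q-Q',(1,z)\otimes(0,\bar\xi'-\bar\xi)\rangle$, which is at least $-C\delta\,\mathrm E|Q-Q'|$. Together with (4.6), this gives

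$$
\mathcal E\le C\lambda+C\delta(\delta^{1+\beta}/\lambda)^{1/2}.
$$

The choice $\lambda=\delta^{1+\beta/3}$ proves (c). □

The penalty and the regularization occur only in the proof. The problems $\mathcal L$ and $\mathcal U$ require no knowledge of $\kappa$, $\mu$ or $r$.

## 5 Case study

All examples in this section have one stage, a scalar $\xi$ and no $\eta$. We first check that the original trees cannot handle random recourse. Let $\xi$ be uniform on $[1,2]$, and minimize $-\mathrm Ex$ subject to $\xi x\le1$ and $0\le x\le1$. The optimal value is $-\ln2\approx-0.693$. With a single cell, $\inf\mathcal P^l=-2/3$ and $\inf\mathcal P^u=-3/4$, so both lie on the wrong side. The problems of Section 3 give the valid bracket $[-17/24,-5/8]$.

The exponent in Theorem 4.4(b) is optimal. Indeed, let $\xi$ be uniform on $[0,1]$, and minimize $\mathrm Ex$ subject to $\xi^2\le x$ and $x\in[0,2]$. With $N$ cells, $\hat x$ is affine on each cell, so its excess cost is at least a constant times $N^{-2}$.

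We now show that a rank-dependent exponent in Theorem 4.4(c) is unavoidable. Call continuous curves $a,b:[0,1]\to\mathbb R^r$ an *$\alpha$-pair* if

$$
(s-t)\;b(t)\cdot\big(a(s)-a(t)\big)\ge|s-t|^{1+\alpha}\qquad\text{for all }s,t\in[0,1]. \tag{5.1}
$$

The first construction below is modeled on the rough vertical curves in the Heisenberg group of Antonelli and Young [3], and the correction in its first coordinate is of the kind used to lift rough paths [12]. The second construction reuses coordinates at distant scales, as in Assouad's embedding [4]. It also reduces the dimension at random, as is done for low-rank approximation of sign matrices in [2].

**Lemma 5.1.** *(i) For some $\alpha\in(0,1)$ there is an $\alpha$-pair in $\mathbb R^2$.*

*(ii) For every $\alpha\in(0,\frac12]$ there is an $\alpha$-pair in dimension $O(\alpha^{-3}\log^2(1/\alpha))$.*

*Proof.* For $j\ge0$ let $a_j,b_j$ be curves that are bounded by $A_j$ and have Lipschitz constant $A_j\Lambda_j$, where $\sum_jA_j<\infty$. For a continuous function $\psi$ set

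$$
a:=\Big(\psi-\sum_{i<j}b_i\cdot a_j,\ \sum_ja_j\Big),\qquad b:=\Big(1,\ \sum_jb_j\Big).
$$

Write $\Delta\phi:=\phi(s)-\phi(t)$ and $\tau:=|s-t|>0$. Expanding the product gives

$$
b(t)\cdot\Delta a=\Delta\psi+\sum_jb_j(t)\cdot\Delta a_j+\sum_{i<j}\big(b_j(t)\cdot\Delta a_i-\Delta b_i\cdot a_j(s)\big). \tag{5.2}
$$

The cross term with indices $i<j$ has absolute value at most $2A_iA_j\min\{2,\Lambda_i\tau\}$. Since $b$ may be rescaled, it suffices to bound (5.2), multiplied by the sign of $s-t$, from below by a positive multiple of $\tau^\alpha$. All lower bounds below include this sign.

(i) Let $\Lambda:=10^4$ and define $\alpha$ by $\Lambda^{1-\alpha}=1.01$. Put $\Lambda_j:=\Lambda^j$, $A_j:=\Lambda^{-\alpha j/2}$ and

$$
a_j(t):=A_j\sin\Lambda^jt,\qquad b_j(t):=A_j\cos\Lambda^jt,\qquad\psi(t):=\tfrac{100}6t-\tfrac12\sum_ja_j(t)b_j(t).
$$

With $\theta_j:=\Lambda^j\tau$ we have

$$
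b_j(t)\Delta a_j-\tfrac12\Delta(a_jb_j)=\tfrac12\big(A_j^2\sin\Lambda^j(s-t)-\Delta a_j\Delta b_j\big),\qquad|\Delta a_j\Delta b_j|\le A_j^2(1-\cos\theta_j).
$$

Level $j$ thus contributes at least $\frac12A_j^2(\sin\theta_j+\cos\theta_j-1)$. This is at least $A_j^2\theta_j/6$ if $\theta_j\le1$, and it is always at least $-2A_j^2$. Let $n$ be the first index with $\theta_n>1$, and put

$$
D:=100\tau+\sum_{j<n}A_j^2\theta_j=100\cdot1.01^n\tau\ge100\,\tau^\alpha .
$$

Then $\sum_{j\ge n}A_j^2\le2A_n^2\theta_n=D/50$. As $\Lambda^{\alpha/2}>99$, the cross terms total at most $\frac2{98}(D+D/25)$. The whole expression is therefore at least $D\big(\frac16-\frac1{25}-\frac{2.08}{98}\big)>D/10$.

(ii) Let $\Lambda:=4^{1/\alpha}\ge16$ and

$$
\Phi(\tau):=\int_1^\Lambda\sin(w\tau)\,w^{-1-\alpha}\,dw .
$$

The measure $w^{-1-\alpha}dw$ on $[1,\Lambda]$ has mass $w_0=3/(4\alpha)$. Draw $w_1,\dots,w_k$ independently from its normalization, and put $\tilde\Phi(\tau):=\frac{w_0}k\sum_l\sin(w_l\tau)$. Both functions are bounded by $1/\alpha$ and have Lipschitz constant $\Lambda/\alpha$. Given an integer $m\ge1$, apply Hoeffding's inequality on a grid of $O(\Lambda^{m+1}/\alpha)$ points. It shows that for some $k=O(m\alpha^{-3})$ the frequencies can be chosen with $|\tilde\Phi-\Phi|\le1/100$ on $[0,\Lambda^m]$.

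Split $\mathbb R^{2km}$ into $m$ blocks of size $2k$. In block $j\bmod m$ place

$$
a_j(t):=2^{-j}\sqrt{w_0/k}\,\big(\sin w_l\Lambda^jt,\ \cos w_l\Lambda^jt\big)_{l=1}^k,\qquad
b_j(t):=2^{-j}\sqrt{w_0/k}\,\big(\cos w_l\Lambda^jt,\ -\sin w_l\Lambda^jt\big)_{l=1}^k .
$$

Take $\psi:=0$, $A_j:=2^{-j}\alpha^{-1/2}$ and $\Lambda_j:=\Lambda^{j+1}$. Level $j$ contributes $4^{-j}\tilde\Phi(\Lambda^j\tau)$. Let $n$ be the last index with $\Lambda^n\tau\le1$, so that $4^{-n}<4\tau^\alpha$. The levels $j<n$ contribute nonnegative amounts. For the others,

$$
\sum_{j\ge n}4^{-j}\Phi(\Lambda^j\tau)=\tau^\alpha\int_{\Lambda^n\tau}^\infty\frac{\sin u}{u^{1+\alpha}}\,du\ge\tau^\alpha\pi^{-\alpha}\int_1^{2\pi}\frac{\sin u}u\,du\ge\frac{\tau^\alpha}4 .
$$

We have used that the integrals below $1$ and above $2\pi$ are nonnegative, that $(u^{-\alpha}-\pi^{-\alpha})\sin u\ge0$ on $[1,2\pi]$, and that the last integral exceeds $0.47$.

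Replacing $\Phi$ by $\tilde\Phi$ costs at most $\tau^\alpha/16$ on the levels $n\le j\le n+m$, and $O(4^{-m}/\alpha)\tau^\alpha$ on the later levels. Cross terms vanish unless $j\ge i+m$, so they total

$$
O(2^{-m}/\alpha)\sum_i4^{-i}\min\{2,\Lambda^{i+1}\tau\}=O(2^{-m}/\alpha)\,\tau^\alpha .
$$

All implied constants are absolute. A choice $m=O(\log(1/\alpha))$ leaves at least $\tau^\alpha/8$. The dimension is $2km+1$. □

**Theorem 5.2.** *Suppose that $0<\alpha<1$ and that $\mathbb R^r$ contains an $\alpha$-pair. Then there is a one-stage problem satisfying (C1)–(C7), with $\xi$ uniform on $[0,1]$, linear cost, one convex constraint and recourse rank at most $r$, that has the following property. For some $c_0>0$ and every partition into $N$ intervals,*

$$
\inf\mathcal U-\inf\mathcal P\ge c_0N^{-1-\alpha}\qquad\text{and}\qquad\inf\mathcal P-\inf\mathcal L\ge c_0N^{-1-\alpha}.
$$

*Moreover, every feasible policy that is affine on each interval has excess cost at least $c_0N^{-1-\alpha}$.*

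*Proof.* Choose $\Gamma$ so large that $\pi^2/(\Gamma^{1-\alpha}-1)+4/(\Gamma^{1+\alpha}-1)\le1$, and let

$$
\phi(t):=\epsilon\sum_{k\ge0}\Gamma^{-k(1+\alpha)}\cos\Gamma^kt .
$$

Its derivative $\dot\phi$ is an $\alpha$-Hölder Weierstrass function. Fix $\epsilon>0$ so small that $|\phi(s)-\phi(t)-\dot\phi(t)(s-t)|\le\frac12|s-t|^{1+\alpha}$. For $t\in[0,1]$ and $x\in\mathbb R^r$ define

$$
l_t(x,\xi):=\phi(t)+(\xi-t)\big(\dot\phi(t)-b(t)\cdot(x-a(t))\big).
$$

This is an affine function of $[x,\xi]$. By (5.1),

$$
l_\xi(x,\xi)=\phi(\xi),\qquad l_t(a(\xi),\xi)\le\phi(\xi)-\tfrac12|\xi-t|^{1+\alpha}. \tag{5.3}
$$

For a nonempty compact set $T\subset[0,1]$, let $\mathcal P_T$ be the problem of minimizing $\mathrm Ex_0$ subject to $\max_{t\in T}l_t(x,\xi)\le x_0$. Here $x$ ranges over a closed ball that contains the curve $a$, and $|x_0|\le1+\max_{t,x,\xi}|l_t(x,\xi)|$ with $t$ ranging over $[0,1]$. The problem $\mathcal P:=\mathcal P_{[0,1]}$ satisfies (C1)–(C7). By (5.3), its feasible policies obey $x_0\ge\phi(\xi)$, its value is $\int_0^1\phi$, and

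$$
\inf\mathcal P_T\le\inf\mathcal P-\tfrac12\int_0^1\operatorname{dist}(\xi,T)^{1+\alpha}\,d\xi. \tag{5.4}
$$

Let $I$ be an interval of the partition, let $k$ be minimal with $3\pi\Gamma^{-k}\le|I|$, and put $\tau:=\pi\Gamma^{-k}$. Consider the second difference $\phi(t+\tau)-2\phi(t)+\phi(t-\tau)$. The $k$th term of the series contributes $-4\epsilon\Gamma^{-k(1+\alpha)}\cos\Gamma^kt$. By the choice of $\Gamma$, all other terms together contribute at most $\epsilon\Gamma^{-k(1+\alpha)}$ in absolute value. Integrate the absolute second difference over the middle third of a subinterval of $I$ of length $3\tau$. The mean of $4|\cos\Gamma^kt|$ there is $8/\pi>2$, so the integral is at least $\epsilon\tau\Gamma^{-k(1+\alpha)}$.

Second differences annihilate affine functions. Hence every affine function has $L^1(I)$-distance at least $|I|^{2+\alpha}/C$ from $\phi$. Since $\sum_I|I|^{2+\alpha}\ge N^{-1-\alpha}$, this proves the assertion on piecewise affine policies. The policy $\hat x$ is of this kind, so the estimate for $\mathcal U$ follows from Theorem 3.2.

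The problem $\mathcal L$ has $n=3N(r+1)$ scalar variables. Fix $\gamma<\inf\mathcal L$. For each $t$, consider the compact convex set of symmetric $z\in X(\mathbb D)$ that cost at most $\gamma$ and satisfy the constraint with index $t$ at every node. These sets have empty intersection. By Helly's theorem, the same is true of a subfamily indexed by a set $T$ with $|T|\le n+1$. Thus the lower problem of $\mathcal P_T$ has value at least $\gamma$, and Theorem 3.2 gives $\gamma\le\inf\mathcal P_T$. On at least half of $[0,1]$ we have $\operatorname{dist}(\xi,T)\ge1/(4n+4)$. We insert this in (5.4) and let $\gamma\uparrow\inf\mathcal L$. □

Let $\vartheta_r$ be the supremum of the exponents $\vartheta$ such that $\mathcal E=O(\delta^\vartheta)$ for every lag-free problem of recourse rank at most $r$ under (C1)–(C7).

**Corollary 5.3.** *We have $\vartheta_0=2$. For $r\ge2$ we have $\vartheta_r<2$ and, with an absolute constant $C$,*

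$$
1+\frac1{6r+6}\le\vartheta_r\le1+C\Big(\frac{\log^2r}r\Big)^{1/3}.
$$

*In particular, the exponent in Theorem 4.4(a) cannot be increased, even under (C6) and (C7).*

*Proof.* The value of $\vartheta_0$ follows from Theorem 4.4(b) and the quadratic example above. The lower estimate is Theorem 4.4(c). For the upper estimates, apply Theorem 5.2 to uniform partitions. Lemma 5.1(i) gives $\vartheta_r<2$. For large $r$, Lemma 5.1(ii) provides an $\alpha$-pair in $\mathbb R^r$ with $\alpha=C(\log^2r/r)^{1/3}$. The remaining $r$ are covered by enlarging $C$. □

Theorem 5.2 holds for every partition. A search over partitions, such as the threshold accepting method of [10], therefore cannot restore the quadratic rate of these bounds.

Some questions remain open. Corollary 5.3 shows that $\vartheta_r-1$ decays polynomially, but it does not determine the power, and we do not know whether $\vartheta_1=2$. For problems with lags and without strong convexity we have proved only the first-order rate. Finally, Theorem 3.2 permits equality constraints written as pairs of affine inequalities, whereas all our rates need strict feasibility.
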